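\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\xhdr}[1]{\smallskip\noindent\textbf{#1.}\hspace{0.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\title{Nonlinear Higher-Order Label Spreading without Label Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear higher-order label spreading classifies the nodes of a hypergraph by iterating a normalized nonlinear diffusion of a few known labels. Its convergence guarantees require an entrywise positive label vector, so the labels are smoothed first, and the guarantees degenerate as the smoothing vanishes. Here, we prove a global convergence theorem that allows label vectors with zero entries. It contains the main theorem of Tudisco, Benson and Prokopchik, needs neither convexity nor differentiability, and gives an explicit geometric rate. For a wide range of parameters, the exponent in this rate is optimal up to an absolute constant. For $p$-mean mixing functions with $1\le p<\infty$, we obtain iteration bounds that are uniform in the smoothing parameter and involve no spectral gap.
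\end{abstract}

\section{Introduction}

Label spreading is a family of methods for semi-supervised learning in which a small set of known labels is propagated along the edges of a graph~\cite{zhou}. Tudisco, Benson and Prokopchik~\cite{tbp} introduced a version in which labels are combined on hyperedges by a nonlinear mixing function, called Nonlinear Higher-Order Label Spreading (NHOLS). One step applies an order-preserving, one-homogeneous map $F$, adds the label vector $y$, and rescales so that an energy $\varphi$ equals one. Their main theorem says that this process converges if $y$ is entrywise positive and $F(f)\le Cy$ whenever $\varphi(f)=1$.

This hypothesis asks that every node receive a fixed share of its value directly from the labels. In semi-supervised learning, however, most entries of $y$ are zero. NHOLS therefore replaces the zeros by a small number $\ep$. This changes the limit and makes $C$ at least of order $1/\ep$, so the contraction factor supplied by the proof is no better than $1-O(\ep)$. The same positivity requirement appears in the later extension to general hypergraphs, where it is identified as a limitation~\cite{pbt}.

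Here, we replace this hypothesis by weaker ones that allow $y$ to be sparse. We ask that a perturbation carried by $F$ alone shrinks, relative to the whole process, by a factor $\theta$ per step, on a scale that is uniform up to a factor $K$. We also ask that the normalizing constant responds to the labels with some strength $b>0$. We prove that the iterates then converge to a unique limit, with an error that decays like
\[
\exp(-c\,b\,k/m^3),\qquad m=\frac{1}{1-\theta}\log\frac{K}{b(1-\theta)},
\]
after $k$ steps, where $c$ is an absolute constant. The dimension does not appear, and $K$ enters only through its logarithm. When $\theta\ge1/2$, $b\le1/4$ and $K\ge 4/(b(1-\theta))$, the exponent has the best possible order in all three parameters.

We then apply the result to NHOLS. For example, take the purely second-order method with a $p$-mean, $1\le p<\infty$, on any regular hypergraph in which a fixed fraction of the $n$ nodes carries the label. With or without smoothing, it reaches accuracy $\mathrm{tol}$ in $O(\log^3 n\,\log(n/\mathrm{tol}))$ iterations, however poorly connected the hypergraph is.

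\subsection{Related work}

\xhdr{Nonlinear diffusions for semi-supervised learning}
The closest results are the convergence theorems of~\cite{tbp,pbt}. Both assume positive input, and neither states a rate. Geometric rates are known for positive subhomogeneous maps of degree less than one~\cite{st} and for the unnormalized iteration of a positive concave map~\cite{pc}. These results do not cover a sparse $y$, since $F(f)_i+y_i$ has degree exactly one at an unlabeled node.

\xhdr{Nonlinear Perron--Frobenius theory}
NHOLS is the power method for the map $f\mapsto F(f)+\varphi(f)y$. On a fixed connected instance with a smooth mixing function such as a $p$-mean, $1\le p<\infty$, convergence without smoothing can also be deduced from classical primitivity theorems~\cite{ln}. Linear convergence of power methods is known under a spectral condition on the semiderivative at the limit~\cite{agn}, and for convergent orbits of piecewise affine maps and of analytic multiplicatively convex maps~\cite{lins}. These theorems give no a priori rate. Explicit bounds are available for a damped iteration in irreducible games~\cite{agnt}. Our main theorem uses neither damping nor irreducibility.

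\xhdr{Markov chains and renewal theory}
For linear maps, the hypothesis of~\cite{tbp} is a Doeblin condition, and ours are drift and strong aperiodicity conditions. Quantitative linear results of the latter kind, with a cubic dependence on $1-\theta$, are due to Baxendale~\cite{bax} and Bednorz~\cite{bed}, following Meyn and Tweedie~\cite{mt}. Their proofs use generating functions and so depend on linearity. Our lower bound adapts the example in~\cite[Section~3.1]{bax}; the new part is that nonlinear maps are never slower than this example, up to a constant in the exponent. Harris theorems for nonlinear operators~\cite{sso,zz} assume a local minorization or oscillation contraction for pairs of states, which we do not assume.

\xhdr{Comparing two times}
Our proof compares an orbit with its own time shifts and derives a discrete heat inequality for a modulus of continuity. This device is modeled on two-point estimates for parabolic equations~\cite{ac}, on Mineka's coupling of random walks~\cite{lindvall}, and on the analysis of Krasnosel'skii--Mann iterations in~\cite{csv}.

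\section{Background on Nonlinear Higher-order Label Spreading}\label{sec:background}

We begin with the method and the theorem of~\cite{tbp}. Let $A$ be the adjacency matrix of a weighted undirected graph on $n$ nodes with degrees $d_i>0$, and let $S_{ij}=A_{ij}/\sqrt{d_id_j}$. Let $\A$ be the symmetric adjacency tensor of a weighted $3$-uniform hypergraph on the same nodes. Put $B_{ij}=\sum_k\A_{ijk}$, $\delta_i=\sum_jB_{ij}$ and $\vol=\sum_i\delta_i$, and assume that all $\delta_i$ are positive. Writing $\hat f_i=f_i/\sqrt{\delta_i}$, a mixing function $\sigma$ defines
\[
\cS(f)_i=\frac1{\sqrt{\delta_i}}\sum_{jk}\A_{ijk}\,\sigma(\hat f_j,\hat f_k),
\qquad
\varphi(f)=\frac12\Big(\sum_{ij}B_{ij}\,\sigma(\hat f_i,\hat f_j)^2\Big)^{1/2}.
\]
The main examples are the scaled means $\sigma_p(x_1,x_2)=2((x_1^p+x_2^p)/2)^{1/p}$, including the limits $p=0$ and $p=\infty$.

Let $Y\in\{0,1\}^n$ mark the labeled nodes of one class. Given $\alpha,\beta\ge0$ and $\gamma>0$ with sum one, NHOLS sets $F=\alpha\cS+\beta S$ and $y=\gamma((1-\ep)Y+\ep\one)$, and computes
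\begin{equation}\label{eq:iter}
f^{(k+1)}=N(f^{(k)}),\qquad N(f)=\frac{F(f)+y}{\lambda(f)},\qquad \lambda(f)=\varphi(F(f)+y).
\end{equation}
We call such a sequence an \emph{orbit}, and we call $\{f\ge0:\varphi(f)=1\}$ the \emph{slice}. On the slice, $N$ is the normalization of $P(f)=F(f)+\varphi(f)y$.

Inequalities and absolute values of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. A map $\Phi$ is \emph{order-preserving} if $f\le g$ implies $\Phi(f)\le\Phi(g)$, \emph{one-homogeneous} if $\Phi(tf)=t\Phi(f)$ for $t>0$, and \emph{positive} if $f>0$ implies $\Phi(f)>0$. We take all maps to be continuous on $\RR^n_+$. This is no restriction, because a map with these three properties extends continuously from the open orthant~\cite{bns}.

The main theorem of~\cite{tbp} (Theorem~3.3 there) concerns \eqref{eq:iter} for general maps $F$ and $\varphi$ with these properties. Order preservation is not listed in its statement, but its proof uses it. The theorem says that if
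\begin{equation}\label{eq:dom}
y>0\qquad\text{and}\qquad F(f)\le Cy
\end{equation}
for all $f$ in the slice, then all positive orbits converge to the same fixed point.

Condition \eqref{eq:dom} can fail even with smoothing. Take a single triangle, $\beta>0$, and the harmonic or geometric mean. For $f=(t,1,1)$ and $t\to\infty$, we have $\varphi(f)=O(\sqrt t)$, whereas $\|F(f)\|$ is of order $t$. So no $C$ exists, contrary to~\cite[Lemma~A.2]{tbp}. Theorem~\ref{thm:smoothed} below covers these cases.

\section{Label Spreading without Smoothing}

All our explicit bounds have the same form. Given $0<\theta<1$, $K\ge1$ and $0<b\le1/2$, define
\begin{equation}\label{eq:E}
m=\frac1{1-\theta}\log\frac{K}{b(1-\theta)},\qquad E(k)=24\,m\exp\Big(-\frac{c\,b\,k}{m^3}\Big),
\end{equation}
where $c>0$ is the absolute constant of Theorem~\ref{thm:main}.

\subsection{Global convergence and rates for mixing functions}

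We call an NHOLS instance \emph{connected} if the graph that links $i$ and $j$ when $\alpha B_{ij}+\beta A_{ij}>0$ is connected. We call it \emph{balanced} if $\beta=0$ or if $(d_i)$ is proportional to $(\delta_i)$. In either case, for $\sigma=\sigma_p$ with $1\le p<\infty$, Lemma~\ref{lem:perron} gives positive unit vectors $u,v$ and a number $\rho\ge0$ such that
\begin{equation}\label{eq:perron}
F(v)=\rho v,\qquad u^\top F(f)\ge\rho\,u^\top f\quad\text{for all }f\ge0.
\end{equation}
They do not depend on $y$. In the balanced case we take $u_i=v_i=\sqrt{\delta_i/\vol}$ and $\rho=2\alpha+\beta$, and this choice also works for $p=\infty$.

The three theorems in this subsection follow from Theorem~\ref{thm:main}, as we show in Section~\ref{sec:verify}. Auxiliary lemmas are collected in Appendix~\ref{app}.

\begin{theorem}\label{thm:pmeans}
Let $\sigma=\sigma_p$ with $1\le p<\infty$, let the instance be connected or balanced, and let $y\ge0$ be any nonzero vector. Set
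\[
\theta=\frac{4}{4+u^\top y},\qquad K=\frac{4}{\min_iu_i\,\min_iv_i},\qquad
b=\frac12\Big(\frac{\varphi(y)}{3+\varphi(y)}\Big)^{\max\{p,2\}}.
\]
Then $N$ has exactly one fixed point $f^*\ge0$, and for every $f^{(0)}\ge0$,
\begin{equation}\label{eq:nholsrate}
\|f^{(k+1)}-f^*\|_\infty\le\sqrt2\,E(k),\qquad k=0,1,2,\dots
\end{equation}
\end{theorem}

Smoothing only increases $y$, so the bound for $\ep=0$ holds for all $\ep\in[0,1]$. As an illustration, consider a balanced instance with equal degrees $\delta_i$ in which a fraction $\tau$ of the nodes carries the label. Then $K=4n$, $u^\top y\ge\gamma\sqrt{\tau/2}$ and $\varphi(y)\ge\gamma/\sqrt2$, both for $y=\gamma Y$ and for the normalized labels $y=\gamma Y/\varphi(Y)$. For fixed $\gamma$ and $p$, accuracy $\mathrm{tol}$ is thus reached in $O(\tau^{-3/2}\log^3n\,\log(n/\mathrm{tol}))$ iterations.

The maximum is neither differentiable nor strictly increasing, and it needs a separate statement.

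\begin{theorem}\label{thm:max}
Let $\sigma=\sigma_\infty$, let the instance be balanced, and let $y\ge0$ be nonzero, with smallest nonzero entry $y_+$. Take $\theta$ and $K$ as in Theorem~\ref{thm:pmeans}, and $b=\frac12\big(y_+/(3+\varphi(y))\big)^2$. Then $N$ has exactly one fixed point $f^*\ge0$, and \eqref{eq:nholsrate} holds for $f^{(0)}=v$. If the instance is also connected, then every orbit satisfies \eqref{eq:nholsrate} once finitely many initial iterates are discarded.
\end{theorem}

With smoothing, we can treat every order-preserving mixing function, whether or not \eqref{eq:dom} holds on the slice.

\begin{theorem}\label{thm:smoothed}
Let $\sigma$ be positive, one-homogeneous and order-preserving, and let $y>0$. Then $N$ has exactly one fixed point, and every orbit converges to it geometrically.
\end{theorem}

\subsection{Main convergence result}\label{sec:main}

We now consider \eqref{eq:iter} for general maps. In the statement, the vector $V(f)$ sets the scale on which we measure perturbations of $f$.

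\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $F\colon\RR^n_+\to\RR^n_+$ and $\varphi\colon\RR^n_+\to\RR_+$ be continuous, order-preserving and one-homogeneous, and let $y\ge0$ satisfy $\varphi(y)>0$. Let $\Sigma$ be a nonempty subset of the slice with $N(\Sigma)\subseteq\Sigma$. Suppose that there are a map $V\colon\Sigma\to\RR^n_+$, a vector $w$, and numbers $0<\theta<1$, $K\ge1$, $0<b\le1/2$ such that, for all $f\in\Sigma$ and $t\ge0$,
\begin{align}
&F(f+tV(f))\le F(f)+\theta\,t\,\lambda(f)\,V(N(f)),\tag{H1}\label{H1}\\
&\varphi(f+tV(f))\le1+t,\qquad f\le w,\qquad V(f)\le w\le KV(f),\tag{H2}\label{H2}\\
&\varphi(F(f)+(1+t)y)\ge(1+t)^b\,\lambda(f).\tag{H3}\label{H3}
\end{align}
Then $N$ has a fixed point $f^*$ such that, for every $f^{(0)}\in\Sigma$,
\[
|f^{(k)}-f^*|\le E(k)\,w,\qquad k=0,1,2,\dots
\]
In particular, $\Sigma$ contains no other fixed point.
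\end{theorem}

\xhdr{The special case of a positive label vector}
Suppose that \eqref{eq:dom} holds, with $C\ge1$, on an invariant subset $\Sigma_0$ of the slice. Then the hypotheses hold on $\Sigma=N(\Sigma_0)$ with
\[
V(f)=f,\qquad\theta=\frac C{1+C},\qquad w=\frac{(1+C)y}{\varphi(y)},\qquad K=(1+C)^2,\qquad b=\frac1{1+C}.
\]
Indeed, \eqref{H1} reduces to $F(f)\le\theta(F(f)+y)$, which is $F(f)\le Cy$. The bounds $y\le F(f)+y\le(1+C)y$ on $\Sigma_0$ give $w/K\le N(f)\le w$, hence \eqref{H2}. They also give $F(f)+(1+t)y\ge(1+bt)(F(f)+y)$, hence \eqref{H3}.

Taking the whole slice for $\Sigma_0$ recovers the theorem of~\cite{tbp}. Moreover, a convergent orbit is bounded and can itself serve as $\Sigma_0$. So for $y>0$, an orbit converges if and only if our hypotheses hold on a tail of it. With the choice $V(f)=f$, our rate is weaker than the asymptotic factor $C/(1+C)$ implicit in~\cite{tbp}. The gain comes from other choices of $V$, when $C$ is large or does not exist.

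\xhdr{Other orders and nonconvex maps}
Let $\varphi$ be the Euclidean norm, and suppose that $F(f+t\one)\le F(f)+t\rho\one$ for all $f,t\ge0$ and some $\rho>0$. This holds if each entry of $F/\rho$ is an average of minima, maxima or medians over hyperedges of any size. For any $y\ge0$ with $\|y\|>\rho$, conditions \eqref{H1} and \eqref{H2} hold on the whole slice with $V=\one/\sqrt n$, $w=\one$, $K=\sqrt n$ and $\theta=\rho/\|y\|$. Lemma~\ref{lem:sens} with $q=2$ gives \eqref{H3}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the normalizing constants settle down, and then pass to the vectors. Write $f_k$ for $f^{(k)}$, and set
\[
D=\log\frac{3K}{1-\theta},\qquad
J=\Big\lceil\frac4{1-\theta}\log\frac{2^{18}e^{6D}}b\Big\rceil,\qquad
T=J+\Big\lceil\frac{2^{13}J^3}b\Big\rceil,\qquad
\eta_L=6e^{3D}\theta^{L/2}.
\]
Then $1\le D\le2m$ and $T=O(m^3/b)$, with an absolute implied constant. From $\theta\le e^{-(1-\theta)}$ we get $\theta^{J/4}\le2^{-18}be^{-6D}$ and $J^2\theta^{J/4}\le9/(1-\theta)^2\le e^{2D}$. Since $1-\sqrt\theta\ge(1-\theta)/2$, it follows that
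\begin{equation}\label{eq:const}
\sum_{L\ge J}\eta_L\le4e^{4D}\theta^{J/2}\le\frac{2^{-16}b}{J^2},\qquad 2^{1/T}\le\theta^{-1/2}.
\end{equation}

\emph{Step 1: the growth rate.}
Take two orbits $f_k,f_k'$ in $\Sigma$ and apply Lemma~\ref{lem:compare}(a) with $R_0=1$ and $s=\max_{i<k}R_i$. This gives $R_k\le\max_{i<k}R_i+K\theta^k$, and hence $R_k\le e^D$. Exchanging the orbits, we obtain
\begin{equation}\label{eq:twoorbits}
\Big|\sum_{i<k}\log\lambda(f_i')-\sum_{i<k}\log\lambda(f_i)\Big|\le D.
\end{equation}

Now fix an orbit and let $Z_k=\sum_{i<k}\log\lambda(f_i)$. Applying \eqref{eq:twoorbits} to two tails of this orbit gives $|(Z_{k+j}-Z_k)-(Z_{l+j}-Z_l)|\le D$. Thus $Z_k+D$ is subadditive, and $Z_k/k$ has a limit $\chi\ge\log\varphi(y)$. Put
\[
z_k=Z_k-\chi k,\qquad D_r=\sup_{k,l\ge r}|z_k-z_l|.
\]
We claim that
\begin{equation}\label{eq:avg}
D_r\le\sup\big\{(z_{k+j}-z_{l+j})-(z_k-z_l):\ k,l\ge r,\ j\ge0\big\}.
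\end{equation}
By symmetry in $k$ and $l$, the supremum bounds $|(z_{k+j}-z_k)-(z_{l+j}-z_l)|$. Average over $l=r,r+j,\dots,r+(M-1)j$. The second bracket becomes $(z_{r+Mj}-z_r)/M$, which tends to zero as $M\to\infty$. This proves \eqref{eq:avg}, and in particular $D_0\le D$.

In the next two steps we prove by induction on $h$ that
\begin{equation}\label{eq:halving}
D_{hT}\le2^{-h}D.
\end{equation}
Assume this for $0,\dots,h$, and write $\Delta=2^{-h}D$.

\emph{Step 2: an inequality for pairs of times.}
Let $L\ge J$ and $k,l\ge\max\{hT,L\}$, and put $r=\min\{k,l\}$. Apply Lemma~\ref{lem:compare} with the primed orbit starting at $f_{k-r}$, the unprimed one starting at $f_{l-r}$, and
\[
R_i=\exp(z_{k-r+i}-z_{l-r+i}),\qquad s=\max_{r-L\le i\le r}R_i.
\]
We estimate the number $t_r$ of that lemma. The terms with $i\ge r-L$ vanish. For $i\le r$ we have $\log R_i\le D_i$ and $\log s\ge\log R_r\ge-D_i$. Therefore
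\[
R_0/s\le e^{2D},\qquad (R_i/s-1)_+\le e^{2D_i}-1\le2e^{2D}D_i.
\]
As $r\ge hT$, the induction hypothesis and \eqref{eq:const} give, for $i<r$,
\[
D_i\le2^{1+(r-i)/T}\Delta\le4\theta^{-(r-1-i)/2}\Delta,\qquad 1\le D\le\theta^{-r/2}\Delta.
\]
Combining these bounds,
\begin{equation}\label{eq:tail}
t_r\le Ke^{2D}\Delta\Big(\theta^{r/2}+8\sum_{j\ge L}\theta^{j/2}\Big)
\le\frac{17Ke^{2D}}{1-\theta}\,\theta^{L/2}\Delta\le\eta_L\Delta.
\end{equation}
Taking logarithms in Lemma~\ref{lem:compare}(b), we arrive at
\begin{equation}\label{eq:twotime}
z_{k+1}-z_{l+1}\le b(z_k-z_l)+(1-b)\max_{0\le j\le L}(z_{k-j}-z_{l-j})+\eta_L\Delta.
\end{equation}

\emph{Step 3: the oscillation halves.}
By \eqref{eq:const} and \eqref{eq:twotime} with $L=J$, the sequence $(z_{hT+k}/\Delta)_{k\ge0}$ satisfies the assumptions of Lemma~\ref{lem:heat}. Hence
\begin{equation}\label{eq:local}
|z_k-z_l|\le\Delta/8\qquad\text{if }k,l\ge(h+1)T-J\text{ and }|k-l|\le J.
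\end{equation}
Now let $k,l\ge(h+1)T$ be arbitrary, and put $M_j=\max_{-J\le i\le j}(z_{k+i}-z_{l+i})$. By \eqref{eq:local}, we have $M_0\le z_k-z_l+\Delta/4$. Inequality \eqref{eq:twotime} at the times $k+j$ and $l+j$, with $L=J+j$, gives $M_{j+1}\le M_j+\eta_{J+j}\Delta$. By \eqref{eq:const}, it follows that $M_j\le z_k-z_l+\Delta/2$ for all $j$. Then \eqref{eq:avg} yields $D_{(h+1)T}\le\Delta/2$, which completes the induction.

\emph{Step 4: the iterates converge.}
Let $h\ge0$, $\Delta=2^{-h}D$ and $k,l\ge hT+J$. In the setting of Step~2 with $L=J$, we have $R_r/s\ge e^{-2\Delta}$, and $t_r\le\Delta$ by \eqref{eq:tail}. So Lemma~\ref{lem:compare}(a) gives $e^{-2\Delta}f_k\le f_l+\Delta w$. As $f_k\le w$, this implies $f_k-f_l\le3\Delta w$, and the same holds with $k$ and $l$ exchanged.

The orbit therefore has a limit $f^*$, which is a fixed point because $N$ is continuous. For $k\ge J$, the choice $h=\lfloor(k-J)/T\rfloor\ge k/T-2$ gives
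\[
|f_k-f^*|\le12D\,2^{-k/T}w\le E(k)\,w
\]
for a suitable absolute $c$. For $k<J$ this holds too, since $|f_k-f^*|\le w$.

\emph{Step 5: the limit is unique.}
By \eqref{eq:twoorbits}, two orbits $f_k,f_k'$ have the same $\chi$. By \eqref{eq:halving}, their sequences $z_k,z_k'$ converge, so $R_k=\exp(z_k'-z_k)$ has a limit $s>0$. With this $s$ in Lemma~\ref{lem:compare}, we have $t_k\to0$, and part (a) gives $\lim f_k'\le\lim f_k$. By symmetry, the two limits agree.
\end{proof}

\subsection{Verifying the hypotheses for NHOLS}\label{sec:verify}

\begin{proof}[Proof of Theorem~\ref{thm:pmeans}]
Let $\Sigma$ be the whole slice, which contains $f^{(1)}$ and all fixed points. Put $V(f)=\frac12(u^\top f)v$ and $w=\sqrt2\,\one$. By Minkowski's inequality, $F$ and $\varphi$ are subadditive. For $f\in\Sigma$, Lemma~\ref{lem:norms} gives
\[
f\le w,\qquad \frac{\min_iu_i}{\sqrt2}\le u^\top f\le\sqrt2,\qquad
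\varphi(v)\le\sqrt2,\qquad \rho=\|F(v)\|\le2\sqrt2,\qquad \lambda(f)\le3+\varphi(y).
\]
Thus $\varphi(V(f))\le1$ and $V(f)\le w\le KV(f)$, which proves \eqref{H2}. Since $\rho\,u^\top f\le4$, the definition of $\theta$ and \eqref{eq:perron} give
\[
\rho\,u^\top f\le\theta(\rho\,u^\top f+u^\top y)\le\theta\,u^\top(F(f)+y).
\]
Hence $F(V(f))=\rho V(f)\le\theta\lambda(f)V(N(f))$, and \eqref{H1} follows by subadditivity. Finally, \eqref{H3} holds by Lemma~\ref{lem:sens}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
The preceding proof of \eqref{H1}, \eqref{H2} and $\lambda(f)\le3+\varphi(y)$ is valid for $p=\infty$. To obtain \eqref{H3} we use a smaller set. Call node $i$ labeled if $y_i>0$. Let $\Sigma$ consist of those $f$ in the slice for which $P(f)\ge\rho f$ and $\hat f$ attains its maximum at a labeled node. Then $v\in\Sigma$.

For any $f$ in the slice and $g=P(f)$, the identity $F(v)=\rho v$ shows that $\hat g_j\le\rho\max\hat f$ at every unlabeled node $j$. If $f\in\Sigma$, then $\hat g_i\ge\rho\max\hat f$ at some labeled node $i$, so $\hat g$ attains its maximum at a labeled node. Also, $g\ge\rho f$ implies $P(g)\ge\rho g$. Thus $\Sigma$ is invariant. A fixed point $f$ has $\lambda(f)>\rho$ by \eqref{eq:perron}, so $\hat f_j<\max\hat f$ at unlabeled nodes. Hence $\Sigma$ contains all fixed points.

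Let $f\in\Sigma$, and let $i$ be a labeled node at which $\hat g$ is maximal. Counting only the increase of the terms of $\varphi^2$ with first index $i$, and using $g_i\ge y_i\ge y_+$, we get
\[
\varphi(g+ty)^2\ge\lambda(f)^2+(g_i+ty_i)^2-g_i^2
\ge\lambda(f)^2\big(1+b((1+t)^2-1)\big)\ge\lambda(f)^2(1+t)^{2b}.
\]
This is \eqref{H3}, and Theorem~\ref{thm:main} gives the first assertion.

Suppose that the instance is connected. If $f_j>0$ and $i$ is linked to $j$, then $F(f)_i>0$. So every orbit is positive after $n$ steps, and $f^*>0$. The conditions defining $\Sigma$ then hold strictly at $f^*$, so $\Sigma$ contains a neighborhood of $f^*$ in the slice. Consequently, the points attracted to $f^*$ form an open subset of the positive part of the slice. This subset is also closed there, because $N$, being the normalization of $P$, is nonexpansive in Hilbert's projective metric~\cite[Chapter~2]{ln}. The positive part of the slice is connected, so every orbit converges to $f^*$ and eventually enters $\Sigma$.
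\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Let $\psi_i=\sqrt{d_i}$, so that $S\psi=\psi$. For $f>0$, let $\underline f$ and $\overline f$ be the smallest and largest of the ratios $f_i/\psi_i$, and put $Q(f)=\overline f/\underline f$. Let $f>0$ be in the slice and $g=F(f)+y$. Then $\underline f\,\varphi(\psi)\le1$, and $\|\cS(f)\|\le2$ by Lemma~\ref{lem:norms}. Hence
\[
\underline g\ge\beta\underline f+\underline y\ge\mu\underline f,\qquad \overline g\le\beta\overline f+a,
\]
where $\mu=\beta+\underline y\,\varphi(\psi)>\beta$ and $a=\overline y+2/\min_i\psi_i$. It follows that $Q(N(f))\le(\beta/\mu)Q(f)+a/\underline y$.

For all large $Q_0$, the part of the slice where $Q\le Q_0$ is therefore invariant. It is also bounded, since $\overline f\le Q_0/\varphi(\psi)$ there, so \eqref{eq:dom} holds on it for some $C$. These nested sets exhaust the positive part of the slice, which contains the image of $N$. The special case in Section~\ref{sec:main} now gives the result.
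\end{proof}

\section{Sharpness}

We now show that the exponent $b/m^3$ cannot be improved under the hypotheses of Theorem~\ref{thm:main}. The construction is the nearly periodic renewal chain of Baxendale~\cite[Section~3.1]{bax}, written in the form \eqref{eq:iter}, with estimates that are uniform in the parameters.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c'$ with the following property. For all $1/2\le\theta<1$, $0<b\le1/4$ and $K\ge4/(b(1-\theta))$, there are data satisfying the hypotheses of Theorem~\ref{thm:main} with these constants, and a point $f^{(0)}\in\Sigma$, such that
\[
\limsup_{k\to\infty}\|f^{(k)}-f^*\|^{1/k}\ge\exp(-c'b/m^3).
\]
\end{theorem}

\begin{proof}
Let $n=1+\lfloor\log(K/4)/\log(1/\theta)\rfloor$. As $K\ge32$, we have $n\ge4$. The bounds $\log(1/\theta)\le2(1-\theta)$ and $K/(b(1-\theta))\le(K/4)^3$ give $n\ge m/6$. Define
\[
F(f)=(0,f_1,\dots,f_{n-1}),\qquad y=(1,0,\dots,0),\qquad\varphi(f)=2bf_1+(1-2b)f_n.
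\]
Then $P$ is a row-stochastic matrix, so the part $\Sigma$ of the slice where $\max f\le2\min f$ is invariant. It contains the fixed point $f^*=\one$, and its points satisfy $1/2\le\min f\le1\le\max f\le2$.

Put $V(f)_i=\theta^{n-i}\min f$ and $w=2\cdot\one$. We have $F(V(f))\le\theta V(f)$, and $V(f)\le\lambda(f)V(N(f))$ because $\min Pf\ge\min f$. This gives \eqref{H1}. Condition \eqref{H2} follows from $V(f)\le f$ and $K\theta^{n-1}\ge4$. Since $\lambda(f)\le2$, we have $\varphi(F(f)+(1+t)y)=\lambda(f)+2bt\ge(1+bt)\lambda(f)$, which gives \eqref{H3}.

Next, we find a slowly decaying eigenvector of $P$. For $\phi\in[0,2\pi/n]$, the function $x\mapsto x^{n-1}|xe^{i\phi}-2b|$ is strictly increasing on $[2b,1]$. It is below $1-2b$ at the left endpoint and at least $1-2b$ at the right one. So it equals $1-2b$ at a unique point $x(\phi)\in(2b,1]$, which depends continuously on $\phi$. Let $\zeta=x(\phi)e^{i\phi}$. The continuous function $(n-1)\phi+\arg(\zeta-2b)$ vanishes at $\phi=0$ and is at least $n\phi$, so it equals $2\pi$ for some $\phi\in(0,2\pi/n]$. For this $\phi$, the number $\zeta$ is not real, $\zeta^{n-1}(\zeta-2b)=1-2b$, and
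\[
|\zeta|^{-2(n-1)}\le\frac{|e^{i\phi}-2b|^2}{(1-2b)^2}\le1+8b\phi^2.
\]
Hence $|\zeta|\ge\exp(-32\pi^2b/n^3)$.

The vector $\xi=(\zeta^{n-1},\dots,\zeta,1)$ satisfies $P\xi=\zeta\xi$. Let $f^{(0)}\in\Sigma$ be the normalization of $\one+\frac13\operatorname{Re}\xi$. Then $f^{(k)}$ is $\one+\frac13\operatorname{Re}(\zeta^k\xi)$ divided by a number in $[2/3,4/3]$. Its last two entries differ by at least $\frac14|\operatorname{Re}(\zeta^k(\zeta-1))|$. As $\zeta$ is not real, the $k$th root of this quantity has upper limit $|\zeta|$.
\end{proof}

Neither \eqref{H1} nor \eqref{H3} can be dropped. For $F(f)=(0,f_1)$, $y=(1,0)$ and $\varphi(f)=\max\{f_1/2,f_2\}$, the points $(2,1)$ and $(1/2,1)$ form a cycle. On this cycle, \eqref{H1} and \eqref{H2} hold with $V(f)=(1/2,1)\min f$ and $\theta=1/2$. For $F(f)=(0,f_3,f_2)$, $y=(1,0,0)$ and $\varphi(f)=(f_1+f_2+f_3)/3$, the points $(1,1/2,3/2)$ and $(1,3/2,1/2)$ form a cycle. On this cycle, \eqref{H2} and \eqref{H3} hold with $V(f)=f$ and $b=1/3$.

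\section{Discussion}

We have shown that normalized nonlinear label spreading does not need labels at every node. It is enough that the diffusion forgets perturbations and that the normalization responds to the labels. Under these conditions, and in the range of Theorem~\ref{thm:sharp}, the worst exponent over all order-preserving one-homogeneous maps has the same order as the worst exponent over linear ones.

Some questions remain. Theorem~\ref{thm:sharp} concerns the general iteration, and the symmetry of hypergraphs may allow a better rate for NHOLS itself. Our results without smoothing do not cover $p<1$, nor the maximum on unbalanced instances. Some restriction is necessary for $p\le0$: if $\beta=\ep=0$ and no two labeled nodes share a hyperedge, then the first step from $f^{(0)}=Y$ divides by zero. Finally, we neither use nor extend the variational description of the limit proposed in~\cite{tbp}.

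\appendix
\section{Lemmas used in proofs}\label{app}

\begin{lemma}\label{lem:compare}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $f_k,f_k'$ be two orbits in $\Sigma$. Let $R_0,s>0$, and define
\[
R_{k+1}=R_k\frac{\lambda(f_k')}{\lambda(f_k)},\qquad
t_k=K\theta^k\frac{R_0}s+K\sum_{i<k}\theta^{k-1-i}\Big(\frac{R_i}s-1\Big)_+ .
\]
\begin{enumerate}
\item[(a)] For all $k$, we have $R_kf_k'\le s(f_k+t_kV(f_k))$ and $R_k\le s(1+t_k)$.
\item[(b)] If $s\ge R_k$, then $R_{k+1}\le R_k^b\,s^{1-b}(1+t_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second inequality in (a) follows from the first by applying $\varphi$ and \eqref{H2}. The first holds for $k=0$, since $f_0'\le w\le KV(f_0)$. Assume it for $k$. Apply $F$, use \eqref{H1}, add $sy$, and divide by $\lambda(f_k)$ to get
\begin{equation}\label{eq:onestep}
\frac{R_kF(f_k')+sy}{\lambda(f_k)}\le s\big(f_{k+1}+\theta t_kV(f_{k+1})\big).
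\end{equation}
The vector $R_{k+1}f_{k+1}'$ equals the left side plus $(R_k-s)y/\lambda(f_k)$. Moreover, $y/\lambda(f_k)\le f_{k+1}\le KV(f_{k+1})$. As $t_{k+1}=\theta t_k+K(R_k/s-1)_+$, this proves (a) for $k+1$.

For (b), apply $\varphi$ to \eqref{eq:onestep}. By \eqref{H3} at $f_k'$ with $1+t=s/R_k$, the left side becomes at least $R_{k+1}(s/R_k)^b$. By \eqref{H2}, the right side becomes at most $s(1+t_k)$.
\end{proof}

\begin{lemma}\label{lem:heat}
Let $J\ge1$ be an integer, $0<b\le1/2$ and $0\le\eta\le2^{-16}b/J^2$. Let $(z_k)_{k\ge0}$ be a real sequence with $|z_k-z_l|\le1$ for all $k,l$, and suppose that
\[
z_{k+1}-z_{l+1}\le b(z_k-z_l)+(1-b)\max_{0\le j\le J}(z_{k-j}-z_{l-j})+\eta\qquad\text{for all }k,l\ge J.
\]
Then $|z_k-z_l|\le1/8$ whenever $k,l\ge2^{13}J^3/b$ and $|k-l|\le J$.
\end{lemma}

\begin{proof}
For integers $i,s\ge0$, let
\[
\omega_i(s)=\sup\{z_k-z_l:\ |k-l|=s,\ \ k,l\ge i(J+2)\}.
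\]
Then $\omega_i(0)=0$ and $\omega_0\le1$. Define $x_k$ by $z_{k+1}=bz_k+(1-b)x_k$. The assumption implies that
\[
x_k-x_l\le\omega_i(|k-l|)+2\eta\qquad\text{for }k,l\ge i(J+2)+J.
\]
Let $\kappa=b(1-b)$. We have $z_{k+2}=b^2z_k+(1-b)^2x_{k+1}+\kappa(x_k+x_{k+1})$. Subtract the same identity for $l$, and pair the last terms crosswise:
\[
z_{k+2}-z_{l+2}=b^2(z_k-z_l)+(1-b)^2(x_{k+1}-x_{l+1})+\kappa(x_{k+1}-x_l)+\kappa(x_k-x_{l+1}).
\]
If $|k-l|=s\ge1$, the last two pairs of indices are at distances $s+1$ and $s-1$, in some order. Since $b^2+(1-b)^2=1-2\kappa$, we obtain the discrete heat inequality
\[
\omega_{i+1}(s)\le(1-2\kappa)\,\omega_i(s)+\kappa\,\omega_i(s+1)+\kappa\,\omega_i(s-1)+2\eta,\qquad s\ge1.
\]

Consider the random walk that starts at $s$, moves by $+1$ or $-1$ with probability $\kappa$ each, and otherwise stays put. Let $p_i(s)$ be the probability that it has not visited $0$ by time $i$. By induction, $\omega_i(s)\le p_i(s)+2\eta i$. Let $s\le J$. By the gambler's ruin formulas, the walk reaches $32J$ before $0$ with probability $s/(32J)\le1/32$, and the expected time to reach one of these points is $s(32J-s)/(2\kappa)\le32J^2/b$.

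Take $i=\lceil2^{10}J^2/b\rceil\le2^{11}J^2/b$. Markov's inequality gives $p_i(s)\le1/16$, and $2\eta i\le1/16$. Thus $\omega_i(s)\le1/8$. As $i(J+2)\le2^{13}J^3/b$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:norms}
For every mixing function and all $f\ge0$, we have $\|\cS(f)\|\le2\varphi(f)$. If $\sigma=\sigma_p$ with $1\le p\le\infty$, then also $\|f\|/\sqrt2\le\varphi(f)\le\sqrt2\,\|f\|$ and $\|F(f)\|\le2\varphi(f)$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\cS(f)_i^2\le\sum_{jk}\A_{ijk}\sigma(\hat f_j,\hat f_k)^2$. Summing over $i$ proves the first claim. The second follows from
\[
x_1^2+x_2^2\le\sigma_p(x_1,x_2)^2\le4(x_1^2+x_2^2),\qquad \sum_{ij}B_{ij}(\hat f_i^2+\hat f_j^2)=2\|f\|^2.
\]
The third follows from the first two, as $\|Sf\|\le\|f\|$ and $\alpha+\beta\le1$.
\end{proof}

\begin{lemma}\label{lem:sens}
Let $q\ge1$, and suppose that $\Psi(x)=\varphi(x^{1/q})^q$ is superadditive on $\RR^n_+$, with powers taken entrywise. If $\lambda(f)\le\Lambda$ on $\Sigma$, then \eqref{H3} holds for every $0<b\le(\varphi(y)/\Lambda)^q$. For NHOLS with $\sigma_p$, $1\le p<\infty$, one can take $q=\max\{p,2\}$.
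\end{lemma}

\begin{proof}
Let $s=1+t$. Convexity of the $q$th power gives $(F(f)+sy)^q\ge(F(f)+y)^q+(s^q-1)y^q$. Apply $\Psi$, which is order-preserving, one-homogeneous and superadditive. Since $b\le1$, we get
\[
\varphi(F(f)+sy)^q\ge\lambda(f)^q+(s^q-1)\varphi(y)^q\ge\lambda(f)^q\big(1+b(s^q-1)\big)\ge\lambda(f)^qs^{qb}.
\]
For NHOLS, $\Psi(x)=\big(\sum_{ij}B_{ij}M_{ij}(x)^{2/q}\big)^{q/2}$, where $M_{ij}(x)$ is the power mean of order $p/q$ of $x_i/\delta_i^{q/2}$ and $x_j/\delta_j^{q/2}$. Weighted power means of order at most one are concave and order-preserving, and both $p/q$ and $2/q$ are at most one. So $\Psi$ is concave and one-homogeneous, hence superadditive.
\end{proof}

\begin{lemma}\label{lem:perron}
Let $\sigma=\sigma_p$. If the instance is balanced and $1\le p\le\infty$, then \eqref{eq:perron} holds with $u_i=v_i=\sqrt{\delta_i/\vol}$ and $\rho=2\alpha+\beta$. If it is connected and $1\le p<\infty$, then \eqref{eq:perron} holds for some positive unit vectors $u,v$ and some $\rho>0$.
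\end{lemma}

\begin{proof}
In the balanced case, $\cS(v)=2v$ and $\beta Sv=\beta v$. The inequality $\sigma_p(x_1,x_2)\ge x_1+x_2$ and the symmetry of $\A$ give $v^\top\cS(f)\ge2v^\top f$. As $S$ is symmetric, \eqref{eq:perron} follows.

In the connected case, apply Brouwer's theorem to $f\mapsto(f+F(f))/\|f+F(f)\|_1$ on the simplex. This gives a nonzero $v\ge0$ with $F(v)=\rho v$. If $v_j>0$ and $i$ is linked to $j$, then $F(v)_i>0$. Thus $\rho>0$ and $v>0$. The Jacobian $M$ of $F$ at $v$ is nonnegative and irreducible, and $Mv=\rho v$ by homogeneity. The Perron--Frobenius theorem gives $u>0$ with $u^\top M=\rho u^\top$. Each entry of $F$ is convex, so $F(f)\ge F(v)+M(f-v)=Mf$. Multiplying by $u^\top$ and rescaling $u$ and $v$ finishes the proof.
\end{proof}

\end{document}
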